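# A broadcast is worth at most six hops: the asymptotic error of asynchronous broadcast-based learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the asynchronous learning algorithm of Zhao, Song, Ye and Gu, one transmission makes every neighbour of the sender update. In a token method, one transmission makes a single node update. We ask how many hops of a token one broadcast is worth. For the mixing weight $\theta=1/2$, we prove that $k$ broadcasts are asymptotically never more accurate than $6k$ hops of one Metropolis token. This holds on every connected network, however large its degrees, and the constant 6 is optimal. For every $\theta\le 4/5$, the optimal constant is $4/\theta-2$. The proof combines a central limit theorem for step sizes based on local counters with new bounds on the consensus weights of broadcast gossip. We also compute the error exactly on triangle-free regular networks with link failures, and show that adding links can multiply it by a factor proportional to the number of nodes.

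**KEYWORDS** Broadcast gossip; decentralized learning; asymptotic covariance; random walk; sensor network

## 1. Introduction

A radio transmission reaches all sensors in range at no extra cost. Broadcast-based learning exploits this fact: a node wakes up and transmits its estimate, and every node that hears it performs an update. The nodes $1,\dots,m$ hold private convex functions $F_j:\mathbb R^n\to\mathbb R$, and their common task is

$$\min_{x\in\mathbb R^n}\Big\{F(x):=\sum_{j=1}^mF_j(x)\Big\}.\tag{1}$$

The opposite design passes a single estimate, the token, along a random walk. If each node has $d$ neighbours, one might expect a broadcast to be worth about $d$ hops of the token. We determine this exchange rate for the algorithm of Zhao, Song, Ye and Gu [1], and find that it is bounded independently of the network.

### 1.1. Related work

Broadcast gossip was studied for averaging by Aysal et al. [2] and extended to convex optimization by Nedić [3]. Zhao et al. [1] replace her gradient step by an exact proximal step and establish almost sure convergence under bounded gradients. Their experiments suggest that denser networks converge faster and that link failures do little harm. They give no rate.

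The closest limit theorem is due to Morral, Bianchi and Fort [4]. They show that mixing matrices which are doubly stochastic only in expectation change the asymptotic covariance. Their step sizes are deterministic, stability is assumed, and the covariance is given through a linear system of dimension $m^2n^2$, so the role of the topology remains implicit. Stanković, Ilić and Stanković [5] give a diffusion limit for broadcast schemes when all local mean gradients vanish at the solution. The error studied here comes from local gradients that do not vanish there.

For plain broadcast averaging, Frasca and Fagnani [6] work out the complete graph and the ring. Frasca and Hendrickx [7] bound the mean square error from above on general networks. We need lower bounds as well.

Token methods were studied in [8], and their asymptotic covariances were compared with one another by Hu, Doshi and Eun [9]. Gholami and Seferoglu [10] compare upper bounds for random walks and doubly stochastic gossip, charging each link separately. Extra links are known to be potentially harmful when each injects channel noise [11]. Our model has no such noise.

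### 1.2. Motivation and contribution

The case for broadcasting in [1] is that more updates per transmission should mean fewer transmissions. A comparison of upper bounds cannot test this, so we compare the limiting covariances themselves.

Our main result, Theorem 3.4, bounds the covariance of the broadcast algorithm from below by that of the token, for each individual network and objective. We know of no earlier comparison of this kind. Theorem 3.5 gives a converse for networks with comparable degrees.

Two ingredients are of independent interest. Theorem 3.3 is a central limit theorem for the algorithm with its local counters, without assuming stability or bounded gradients. Lemma 3.2 complements [7] with lower bounds and gives an exact formula on every edge-transitive network.

Several tools are borrowed. Following the iterates through backward products of the mixing matrices goes back to [12,13]. The use of monotone quadratic forms comes from [7], where the form is $\mathbf 1\mathbf 1^T+\gamma I$. Our new step is to add a Laplacian term, whose drift can be computed exactly.

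### 1.3. Notations and Assumptions

**Notation:** The symbol $\preceq$ denotes the positive semidefinite order, $A^+$ is the pseudoinverse, and $\Pi=I-\mathbf 1\mathbf 1^T/m$. For symmetric weights $c_{ij}$, the Laplacian $L[c]$ is defined by $x^TL[c]x=\sum_{i<j}c_{ij}(x_i-x_j)^2$. Products inside the brackets are entrywise.

In round $k$, node $i_k$ broadcasts. We set $\xi_k^j=1$ if node $j$ receives the message, and $\xi_k^j=0$ otherwise.

**Assumption 1:** *The rounds are independent and $i_k$ is uniform. Given $i_k=i$, the $\xi_k^j$ are independent with means $p_{ij}=p_{ji}$, where $p_{ii}=0$. The edges $\{i,j\}$ with $p_{ij}>0$ form a connected graph on $m\ge2$ nodes.*

**Assumption 2:** *Each $F_j$ is convex and differentiable. The function $F$ has a minimizer $x^*$, near which*
$$\nabla F_j(x)=g_j+H_j(x-x^*)+O(\|x-x^*\|^2).$$

**Assumption 3:** *The mean Hessian $H=\frac1m\sum_jH_j$ satisfies $H\succ\frac12I$.*

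Assumption 3 is the usual condition for a $k^{-1/2}$ rate with harmonic steps. If $H\succ0$, it can be met by scaling the objectives.

Let $g$ be the $m\times n$ matrix with rows $g_j^T$, and note that $\sum_jg_j=0$. We write

$$L=L[p],\qquad d_j=\sum_ip_{ij},\qquad t_{ij}=\sum_lp_{il}p_{jl},\qquad w_{ij}=d_i+d_j-t_{ij}.$$

Then $\max(d_i,d_j)\le w_{ij}\le d_i+d_j$. With reliable links, $w_{ij}$ is the size of the union of the neighbourhoods of $i$ and $j$. This quantity is familiar from bounds on Laplacian eigenvalues [14].

## 2. Algorithm description

### 2.1. Broadcast and token algorithms

Fix initial points $x_0^j$ and a weight $\theta\in(0,1)$, and put
$$\beta=\frac{\theta}{2-\theta}.$$
Let $\Gamma_k(j)=\sum_{l\le k}\xi_l^j$ count the updates of node $j$. In the algorithm of [1], each receiver $j$ computes

$$x_k^j=\arg\min_x\Big\{F_j(x)+\frac{\Gamma_k(j)}2\big\|x-\theta x_{k-1}^{i_k}-(1-\theta)x_{k-1}^j\big\|^2\Big\}.\tag2$$

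All other nodes keep their estimates.

The token follows the Metropolis chain $K$, with $K_{ij}=p_{ij}/\max(d_i,d_j)$ for $i\ne j$ and the remaining probability on the diagonal. Every step counts as a hop, including a rejected move. If $p_{ij}$ is constant on the edges, this is the usual Metropolis walk on the graph, so the token is not charged for lost packets. Define

$$S_0=\frac1m g^Tg,\qquad S_{\rm tok}=\frac2m g^T(I-K)^+g-S_0,\tag3$$

$$V_0=H^{-1}S_0H^{-1},\qquad V_{\rm tok}=H^{-1}S_{\rm tok}H^{-1}.\tag4$$

The matrix $S_{\rm tok}$ is the covariance in the Markov chain central limit theorem for $g$. Suppose that the gradients are Lipschitz, and that the token takes gradient steps of size $k^{-a}$, $\frac12<a<1$, projected onto a compact convex neighbourhood of $x^*$. The error of its averaged iterate, multiplied by $\sqrt k$, then converges in law to $\mathcal N(0,V_{\rm tok})$ [9, Lemma 3.1]. Sampling one node independently and uniformly at each step gives $V_0$. Our proofs use only the definitions (3) and (4).

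### 2.2. Algorithm interpretation

Let $W_k$ be the stochastic matrix given by $(W_kx)^j=x^j+\theta\xi_k^j(x^{i_k}-x^j)$. For a receiver, the optimality condition of (2) reads

$$x_k^j=(W_kx_{k-1})^j-\nabla F_j(x_k^j)/\Gamma_k(j).\tag5$$

A change made at node $j$ in round $k$ eventually enters the consensus value with a random weight $\pi_k^j$, defined in Lemma 3.1. One broadcast moves weight from all receivers to the same sender. More receivers therefore produce more updates, but also more uneven weights. The analysis quantifies how these effects offset each other.

## 3. Convergence analysis

We first state two lemmas, proved in Appendix 1. The first is standard (see [5,6]). Write $\operatorname{osc}(x)=\max_{i,j}\|x^i-x^j\|$. Let $\chi_{l,k}\le1$ be the least constant such that $\operatorname{osc}(W_k\cdots W_{l+1}x)\le\chi_{l,k}\operatorname{osc}(x)$ for all $x$.

**Lemma 3.1:** *The expectation $\mathbb E\chi_{l,k}$ decays geometrically in $k-l$. Almost surely, $W_N\cdots W_{k+1}\to\mathbf 1\pi_k^T$ as $N\to\infty$. The probability vector $\pi_k$ depends only on the rounds after $k$, and satisfies $\pi_{k-1}=W_k^T\pi_k$ and $\mathbb E\pi_k=\mathbf 1/m$.*

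**Lemma 3.2:** *Let $C$ be the covariance matrix of $m\pi_k$.*

*(a) On every network, $C\succeq\beta L$.*

*(b) Let $\tau_-$ and $\tau_+$ be the minimum and maximum over the edges of*
$$\tau_{ij}=\frac{\theta(1-p_{ij})+\theta^2w_{ij}/4}{1-\theta}.$$
*Then*
$$\frac m{m+\tau_-}\Big(\frac\theta2L+\tau_-\Pi\Big)\preceq C\preceq\frac m{m+\tau_+}\Big(\frac\theta2L+\tau_+\Pi\Big).\tag6$$

Plain broadcast averaging started from $x\in\mathbb R^m$ has limiting mean square error $x^TCx/m^2$. For reliable links, [7] gives $C\preceq\frac{m\gamma}{m+\gamma}\Pi$ with $\gamma=\theta d_{\max}/(1-\theta)$. For fixed $\theta$ and comparable degrees, (6) shows that this order is attained for every initial vector. When $\tau_{ij}$ is constant on the edges, (6) is an identity.

To describe the noise in (2), let $u=L^+g$, with rows $u_j^T$. This is the electrical potential generated by the sources $g_j$. Set

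$$v_k^j=\xi_k^j\Big(u_{i_k}-u_j+\frac{g_j}{d_j}\Big),\qquad \rho_k=\sum_j\xi_k^j\frac{g_j}{d_j},\qquad \nu_k=m\sum_j\pi_k^jv_k^j-\rho_k.\tag7$$

These sequences are stationary, and we omit $k$ inside expectations. For $0<t\le1$, define

$$\phi(t)=t^{H-I},\qquad\psi(t)=\phi(t)-\int_t^1\phi(s)\frac{ds}s.$$

The following theorems hold under Assumptions 1–3. They are proved in Appendices 2 and 3.

**Theorem 3.3:** *Almost surely, $x_k^j\to x^*$ for every $j$ and $\operatorname{osc}(x_k)=O(k^{-1}\log k)$. Moreover, $\sqrt k(x_k^j-x^*)$ converges in law to $\mathcal N(0,V)$, where*

$$V=\int_0^1\mathbb E\Big[\big(\phi(t)\nu+\psi(t)\rho\big)\big(\phi(t)\nu+\psi(t)\rho\big)^T\Big]dt.\tag8$$

**Theorem 3.4:** *On every network,*

$$V\succeq V_0\qquad\text{and}\qquad V\succeq\frac\beta2V_{\rm tok}+\Big(1-\frac{3\beta}2\Big)V_0.\tag9$$

*Consequently,*

$$V_{\rm tok}\preceq\max\Big\{\frac4\theta-2,\ 3\Big\}\,V.\tag{10}$$

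*No constant smaller than $4/\theta-2$ is valid for all networks. Thus (10) is optimal for every $\theta\le4/5$. For $\theta=1/2$ it reads $V_{\rm tok}\preceq6V$.*

The comparison holds in every direction of $\mathbb R^n$. It also applies to the objective value at the network average $\bar x_k$, since the limit law of $k(F(\bar x_k)-F(x^*))$ has mean $\frac m2\operatorname{tr}(HV)$.

**Theorem 3.5:** *Let $\kappa=(d_{\max}+1)/d_{\min}$. If $a$ is an eigenvector of $H$ with eigenvalue $h$, then*

$$a^TVa\le\frac{6\kappa h^2}{(1-\theta)(2h-1)}\,a^T(V_{\rm tok}+V_0)a.\tag{11}$$

For fixed $\theta$ and $H$ and bounded $\kappa$, the error $\operatorname{tr}V$ therefore has the order of $\operatorname{tr}(V_{\rm tok}+V_0)$. The network affects this order only through the walk $K$.

**Remark 1:** Using steps $c/\Gamma_k(j)$ amounts to replacing $F_j$ by $cF_j$. This leaves $V_0$ and $V_{\rm tok}$ unchanged, so (9) and (10) hold for every $c$ with $cH\succ I/2$.

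**Remark 2:** The local counters affect the limit. With the deterministic steps $m/(kd_j)$, the same proof gives (8) with $\psi$ replaced by $\phi$. For two nodes, a reliable link and $H=I$, this covariance is zero, whereas (8) gives $2V_0$.

**Remark 3:** For bounded gradients, the theorems also hold for the gradient update of [3], with the same $V$. Inequality (B1) below then holds up to an error $O(k^{-2})$, and the point at which the gradient is evaluated moves by only $O(1/k)$. Exact local minimization therefore does not improve the leading asymptotic error.

## 4. Results for specific networks

We consider mean estimation, $F_j(x)=\frac12(x-b_j)^2$ with $n=1$. Then $H=1$, $V_0=S_0$ and $V_{\rm tok}=S_{\rm tok}$. Formulas (12)–(16) are proved in Appendix 4.

### 4.1. Comparison of convergence speed

On the complete graph with reliable links,

$$V=\Big(1+\frac{1+\beta(m-2)}{(m-1)^2}\Big)V_0.\tag{12}$$

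The first bound in (9) is thus asymptotically attained. The $m-1$ updates caused by a broadcast are worth about one independent sample.

On the star with reliable links, for any data with $g_j=0$ at the centre,

$$V=\big(1+\beta(m-1)\big)V_0,\qquad V_{\rm tok}=(2m-3)V_0.\tag{13}$$

### 4.2. Performance under unreliable links

Let the graph be $r$-regular and triangle-free, with $p_{ij}=p$ on all edges. Put
$$q=\frac{1-p}{pr},\qquad\lambda=\frac{\theta/2+q}{1-\theta},\qquad\tau=\theta pr\lambda.$$
Then

$$V=(1+2q)V_0+\frac{\|Kg\|^2}m+\frac{m\lambda}{m+\tau}V_{\rm tok}-\frac{\tau\|g+Kg\|^2}{m(m+\tau)}.\tag{14}$$

Now let the $b_j$ be independent and identically distributed with variance one. Fix $r\ge3$, and take any sequence of these graphs whose girth tends to infinity and whose spectral gap stays bounded away from zero. Averaging over the data gives

$$\mathbb E_bV\to1+\frac1r+2q+\frac{\lambda r}{r-2}.\tag{15}$$

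**Table 1.** The limit (15) for $\theta=1/2$. By (9), no sequence of networks of growing size has a limit below 1.

| | $r=3$ | $r=5$ | $r=10$ | $r=15$ |
|---|---|---|---|---|
| $p=1$ | 2.833 | 2.033 | 1.725 | 1.644 |
| $p=0.8$ | 3.500 | 2.300 | 1.838 | 1.715 |
| $p=0.6$ | 4.611 | 2.744 | 2.025 | 1.835 |

Three reliable links per node already come within a factor $17/6$ of the best possible network. The small gain from degree 10 to 15 and the mild effect of failures agree qualitatively with the experiments in [1].

### 4.3. Influence of network connectivity

More links are not always better. Take $\theta=1/2$, reliable links, and a triangle-free 3-regular graph whose walk has second eigenvalue at most $1-\varepsilon$. Arbitrarily large such graphs exist for a fixed $\varepsilon>0$ [15]. By (14), $V\le(2+1/\varepsilon)V_0$.

Now keep all these links and connect node 1 to every other node. On the enlarged network, for all data,

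$$V\ge\frac1{147}\sum_{j\ne1}g_j^2.\tag{16}$$

If all $g_j=\pm1$, the added links raise $V$ from at most $2+1/\varepsilon$ to at least $(m-1)/147$.

## 5. Conclusion

For the algorithm of [1] with equal mixing weights, a broadcast is asymptotically worth at most six hops of a Metropolis token, and stars show that six cannot be lowered. The results count transmissions as $k\to\infty$ on a fixed network. They do not address the initial transient or wall-clock time, where broadcasting benefits from parallelism. For $\theta>4/5$, we have shown only that the optimal constant lies between $4/\theta-2$ and 3.

## Appendix 1. Proofs of Lemmas 3.1 and 3.2

***Proof of Lemma 3.1:*** With positive probability, a given block of $m$ rounds has the nodes broadcasting in breadth-first order from node 1, with all links working. Every entry in the first column of the block's product is then at least $\eta=\min(\theta,1-\theta)^m$. Such a block contracts $\operatorname{osc}$ by the factor $1-\eta$. Disjoint blocks are independent, which gives the geometric decay.

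The convex hulls of the rows of $W_N\cdots W_{k+1}$ are nested in $N$ and shrink to a point $\pi_k^T$. The recursion for $\pi_k$ follows from this limit. Finally, $\mathbb EW_k=I-\theta L/m$ is doubly stochastic, so $\mathbb E\pi_k=\mathbf 1/m$. □

***Proof of Lemma 3.2:*** Consider one round, with random sender $i$. For $x,\gamma\in\mathbb R^m$, put $y^j=\xi^j(x_i-x_j+\gamma_j)$. Expanding the square gives

$$m\,\mathbb E\|y\|^2=2x^TLx-2\gamma^TLx+\sum_jd_j\gamma_j^2.\tag{A1}$$

Separating the diagonal and off-diagonal entries of $L$ gives

$$m\,\mathbb E[y^TLy]=\sum_{i,j}p_{ij}d_j(x_i-x_j+\gamma_j)^2-\sum_{i,j,l}p_{ij}p_{il}p_{jl}(x_i-x_j+\gamma_j)(x_i-x_l+\gamma_l).$$

The weight in the triple sum is symmetric in $i,j,l$. Hence the terms $(x_i-x_j)\gamma_l$ and $(x_i-x_l)\gamma_j$ sum to zero. The identity
$$2(x_i-x_j)(x_i-x_l)=(x_i-x_j)^2+(x_i-x_l)^2-(x_j-x_l)^2$$
shows that the terms quadratic in $x$ in that sum add up to $x^TL[pt]x$. Therefore

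$$m\,\mathbb E[y^TLy]=x^TL[pw]x-2\sum_jd_j\gamma_j(Lx)_j+\sum_jd_j^2\gamma_j^2-\sum_{j,l}p_{jl}t_{jl}\gamma_j\gamma_l.\tag{A2}$$

For the rest of this proof take $\gamma=0$. Then $Wx=x+\theta y$ and $m\mathbb Ey=-Lx$. Independence of the links gives, as in [7],

$$m\,\mathbb E(\mathbf 1^Ty)^2=x^T\big(L^2+2L[p(1-p)]\big)x.\tag{A3}$$

For symmetric $N$, define the drift $\mathcal A(N)=\frac m\theta(\mathbb E[W^TNW]-N)$. It satisfies $x^T\mathcal A(N)x=\theta m\mathbb E[y^TNy]-2x^TNLx$. By (A1)–(A3),

$$\begin{aligned}\mathcal A(\mathbf 1\mathbf 1^T)&=\theta L^2+2\theta L[p(1-p)],\\ \mathcal A(L)&=\theta L[pw]-2L^2,\\ \mathcal A(I)&=-2(1-\theta)L.\end{aligned}\tag{A4}$$

If $\mathcal A(N)\succeq0$, the expected value of the quadratic form $N$ at $W_k\cdots W_1x$ is nondecreasing in $k$. Lemma 3.1 and bounded convergence then yield

$$\frac{\mathbf 1^TN\mathbf 1}{m^2}\big(\mathbf 1\mathbf 1^T+C\big)\succeq N.\tag{A5}$$

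If $\mathcal A(N)\preceq0$, the inequality is reversed.

For (a), sum over $i$ the Lagrange identity

$$\Big(\sum_jp_{ij}(x_i-x_j)\Big)^2=d_i\sum_jp_{ij}(x_i-x_j)^2-\sum_{j<l}p_{ij}p_{il}(x_j-x_l)^2.$$

The result is $L[pw]-L^2=L[(1-p)t]$. Since $2\beta-\theta=\theta\beta$, (A4) gives

$$\mathcal A(\mathbf 1\mathbf 1^T+\beta L)=2\theta L[p(1-p)]+\theta\beta L[(1-p)t]\succeq0.$$

Now (A5) proves (a).

For (b), let $N=\mathbf 1\mathbf 1^T+\frac\theta2L+\tau I$. The $L^2$ terms in (A4) cancel, and $\mathcal A(N)$ is the Laplacian with weights $2(1-\theta)p_{ij}(\tau_{ij}-\tau)$. It is positive semidefinite for $\tau=\tau_-$ and negative semidefinite for $\tau=\tau_+$. Since $\mathbf 1^TN\mathbf 1=m(m+\tau)$, (A5) and its reverse give (6). □

## Appendix 2. Proof of Theorem 3.3

***Proof:*** We write $\tilde O(k^b)$ for a quantity that is almost surely $O(k^{b+\varepsilon})$ for every $\varepsilon>0$. Implied constants may depend on the sample path. Put $\delta_j=d_j/m$ and $z_k^j=x_k^j-x^*$. Hoeffding's inequality and the Borel–Cantelli lemma give

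$$\epsilon_k^j:=\frac{\Gamma_k(j)}{k\delta_j}-1=\tilde O(k^{-1/2}).$$

*Step 1: boundedness.* Let $\hat z_k=W_kz_{k-1}$ and $\alpha_k^j=1/(1+\Gamma_{k-1}(j))$. For a receiver, (5) gives
$$\hat z_k^j-\alpha_k^jg_j=z_k^j+\alpha_k^j\big(\nabla F_j(x_k^j)-g_j\big).$$
By monotonicity of $\nabla F_j$, the right side has norm at least $\|z_k^j\|$. Hence, in the Frobenius norm,

$$\|z_k\|^2\le\|\hat z_k\|^2-2\sum_j\xi_k^j\alpha_k^j\langle g_j,\hat z_k^j\rangle+\sum_j(\alpha_k^j)^2\|g_j\|^2.\tag{B1}$$

Condition on the history $\mathcal F_{k-1}$ of the first $k-1$ rounds, which determines $\alpha_k^j$. By (A4) and connectivity, the first term has mean at most $\|z_{k-1}\|^2-c\operatorname{osc}(z_{k-1})^2$, with $c>0$.

The conditional mean of $\xi_k^j\hat z_k^j$ is $\delta_j$ times a convex combination of the $z_{k-1}^i$. Also, $\delta_j\alpha_k^j=1/k+\tilde O(k^{-3/2})$ and $\sum_jg_j=0$. The second term therefore has mean at most
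$$c'\operatorname{osc}(z_{k-1})/k+\tilde O(k^{-3/2})\|z_{k-1}\|.$$
Young's inequality now gives
$$\mathbb E\big[\|z_k\|^2\mid\mathcal F_{k-1}\big]\le(1+\omega_k)\|z_{k-1}\|^2+\omega_k,$$
with nonnegative, $\mathcal F_{k-1}$-measurable $\omega_k=\tilde O(k^{-3/2})$. A nonnegative process satisfying this inequality with $\sum_k\omega_k<\infty$ converges almost surely [16]. Thus $z_k$ is bounded.

*Step 2: consensus.* Gradients of differentiable convex functions are continuous, so $x_k=W_kx_{k-1}+O(1/k)$. It follows that
$$\operatorname{osc}(x_k)=O\Big(\sum_{l=0}^k\frac{\chi_{l,k}}{l+1}\Big).$$
For a large constant $c$, Lemma 3.1, Markov's inequality and Borel–Cantelli show that eventually $\chi_{l,k}\le k^{-2}$ for all $l\le k-c\log k$. Hence $\operatorname{osc}(x_k)=O(k^{-1}\log k)$.

Define $e_k=\sum_j\pi_k^jz_k^j$ and $a_k^j=\pi_k^j\xi_k^j/\delta_j$. Since $\pi_k^TW_k=\pi_{k-1}^T$, for large $k$ we have

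$$k(e_k-e_{k-1})=-\sum_j\frac{a_k^j}{1+\epsilon_k^j}\nabla F_j(x_k^j),\qquad z_k^j=e_{k-1}+\tilde O(1/k).\tag{B2}$$

*Step 3: a martingale in reversed time.* Let $b\in\mathbb R^m$ have average $\bar b$, and put $y=L^+b$. The recursion for $\pi_k$ gives

$$\sum_ja_k^jb_j-\bar b+\frac m\theta(\pi_{k-1}-\pi_k)^Ty=m\sum_j\pi_k^j\xi_k^j\Big(\frac{b_j}{d_j}+y_{i_k}-y_j\Big)-\bar b.\tag{B3}$$

Given the rounds after $k$, the right side has mean $\sum_j\pi_k^j(b_j-(Ly)_j)-\bar b=0$. It is therefore a bounded martingale difference in reversed time. The last term on the left telescopes.

Applied to the columns of $g$, this shows that $\sum_ja_k^jg_j$ differs from $\nu_k+\rho_k$ by a sequence with bounded partial sums. Since $\rho_k$ is centred and independent of later rounds, both $\nu_k$ and $\rho_k$ are bounded reversed martingale differences.

Let $B_r$ be the set of integers in $(r^2,(r+1)^2]$. Apply (B3) to the coordinate vectors. Azuma's inequality and Borel–Cantelli give, uniformly over subintervals $B$ of $B_r$,

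$$\sum_{k\in B}\Big(a_k^j-\frac1m\Big)=\tilde O(r^{1/2}).\tag{B4}$$

*Step 4: convergence and a first rate.* Put $E_r=e_{r^2}$. For $k\in B_r$ we have $z_k^j=E_r+\tilde O(1/r)$. By (B4), the nonnegative weights $a_k^j/(k(1+\epsilon_k^j))$ sum over $B_r$ to $2/(mr)+\tilde O(r^{-3/2})$. Uniform continuity of the gradients on bounded sets gives
$$E_{r+1}=E_r-\frac2{mr}\nabla F(x^*+E_r)+o(1/r).$$
By convexity,
$$\|E_{r+1}\|^2\le\|E_r\|^2-\frac4{mr}\big(F(x^*+E_r)-F(x^*)\big)+o(1/r).$$

The minimizer is unique because $H\succ0$. So, for large $r$, $\|E_r\|^2$ decreases by at least a constant times $1/r$ whenever $E_r$ is outside a fixed ball around zero. Since $\sum1/r=\infty$ and the increments tend to zero, $E_r\to0$.

Assumption 2 now sharpens the recursion to
$$E_{r+1}=(I-2H/r)E_r+O(\|E_r\|^2/r)+\tilde O(r^{-3/2}).$$
As $2H\succ I$, eventually $r\|E_{r+1}\|\le(r-1)\|E_r\|+\tilde O(r^{-1/2})$. Summing gives $e_k=\tilde O(k^{-1/4})$.

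*Step 5: linearization.* Put $f_k=k(e_k-e_{k-1})+He_{k-1}$. Along an eigenvector of $H$ with eigenvalue $h>1/2$,
$$k^he_k=(k-1)^he_{k-1}+k^{h-1}f_k+O(k^{h-2}).$$
Summing yields

$$e_k=\frac1k\sum_{l\le k}\phi(l/k)f_l+o(k^{-1/2}).\tag{B5}$$

By summation by parts, a part of $f$ with partial sums $\tilde O(k^b)$ contributes $\tilde O(k^{b-1})+o(k^{-1/2})$ to (B5).

Suppose that $e_k=\tilde O(k^{-s})$ for some $s\in[\frac14,\frac12]$. Expanding (B2) gives
$$k(e_k-e_{k-1})=-\sum_ja_k^jg_j-\sum_ja_k^j\big(H_je_{k-1}-\epsilon_k^jg_j\big)+\tilde O(k^{-2s}).$$

The bracket is $\tilde O(k^{-s})$ and has increments $O(1/k)$. Replace $a_k^j$ by $1/m$ in the second sum. By (B4) and summation by parts, the error summed over a subinterval of $B_r$ is $\tilde O(r^{1/2-2s})$. Up to time $k$, it is therefore $\tilde O(k^{3/4-s})$. Moreover,
$$\frac1m\sum_j\epsilon_k^jg_j=\frac1k\sum_{l\le k}\rho_l=:\bar\rho_k.$$
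Using Step 3 and $1-2s\le\frac34-s$, we obtain

$$f_k=-\nu_k-\rho_k+\bar\rho_k+R_k,\qquad\sum_{l\le k}R_l=\tilde O(k^{3/4-s}).\tag{B6}$$

For $s=1/4$, every term in (B6) has partial sums $\tilde O(k^{1/2})$, by Azuma's inequality for the noise terms. Then (B5) gives $e_k=\tilde O(k^{-1/2})$. We may thus take $s=1/2$, and $R$ contributes only $o(k^{-1/2})$. Exchanging the order of summation in the $\bar\rho$ term gives, almost surely,

$$\sqrt k\,e_k=-\frac1{\sqrt k}\sum_{l\le k}\big(\phi(l/k)\nu_l+\psi_{l,k}\rho_l\big)+o(1),\qquad\psi_{l,k}=\phi(l/k)-\sum_{q=l}^k\frac{\phi(q/k)}q.\tag{B7}$$

*Step 6: the limit law.* For some $b\in(0,\frac12)$, both coefficients in (B7) are $O((l/k)^{-b})$. Viewed as step functions of $t$, with $l=\lceil tk\rceil$, they converge in $L^2(0,1)$ to $\phi$ and $\psi$ by dominated convergence.

Read in reverse order, the normalized summands form a martingale difference array, uniformly bounded by $O(k^{b-1/2})\to0$. The conditional covariance of $(\nu_l,\rho_l)$ is a bounded function of $\pi_l$, and so is stationary and ergodic. By the ergodic theorem, the corresponding step function converges weak-* in $L^\infty(0,1)$ to its mean, almost surely. Products of the coefficients converge in $L^1$, so the total conditional covariance tends to (8).

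The martingale central limit theorem [17, Section 3.2] gives $\sqrt k\,e_k\Rightarrow\mathcal N(0,V)$. Step 2 transfers this limit to every node. □

## Appendix 3. Proofs of Theorems 3.4 and 3.5

***Proof of Theorem 3.4:*** We have $\int_0^1\phi=H^{-1}$, and Fubini's theorem gives $\int_0^1\psi=0$. Jensen's inequality in the variable $t$ of (8) yields

$$V\succeq H^{-1}\Sigma H^{-1},\qquad\Sigma:=\mathbb E[\nu\nu^T].\tag{C1}$$

It remains to compare $\Sigma$ with $S_0$ and $S_{\rm tok}$. The quantities in (7) are linear in $g$. Testing against $a\in\mathbb R^n$ replaces $g$ by $ga$, so we may assume $n=1$.

By (7),
$$\nu=\sum_j\xi^j(u_i-u_j)+(m\pi-\mathbf 1)^Tv.$$
The vector $m\pi-\mathbf 1$ is centred and independent of the current round. Thus (A3) and $Lu=g$ give

$$m\Sigma=\|g\|^2+2u^TL[p(1-p)]u+m\,\mathbb E[v^TCv].\tag{C2}$$

Apply (A1) and (A2) with $x=u$ and $\gamma_j=g_j/d_j$. With $X=u^TL[pw]u$ and $T=\sum_{j,l}p_{jl}t_{jl}\gamma_j\gamma_l$, they become

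$$m\,\mathbb E\|v\|^2=2u^TLu-\sum_j\frac{g_j^2}{d_j},\qquad m\,\mathbb E[v^TLv]=X-\|g\|^2-T.\tag{C3}$$

Since $t_{jl}\le d_j$ and $2|\gamma_j\gamma_l|\le\gamma_j^2+\gamma_l^2$, we have $|T|\le\sum_jd_j^2\gamma_j^2=\|g\|^2$. Hence (C2) and Lemma 3.2(a) imply

$$\Sigma\ge S_0,\qquad\Sigma\ge(1-2\beta)S_0+\beta X/m.\tag{C4}$$

We connect $X$ to the token by Thomson's principle, in the following form. Let $y=(I-K)^+g$. By the Cauchy–Schwarz inequality and $p_{ij}/w_{ij}\le K_{ij}$,

$$g^Ty=\sum_{i<j}p_{ij}(u_i-u_j)(y_i-y_j)\le X^{1/2}\big(y^T(I-K)y\big)^{1/2}=X^{1/2}(g^Ty)^{1/2}.$$

Therefore $X\ge g^Ty=\frac m2(S_{\rm tok}+S_0)$. Substituting in (C4) and using (C1) proves (9).

If $\theta\le4/5$, then $\beta\le2/3$. Dropping the last term of (9) gives (10), since $2/\beta=4/\theta-2$. If $\theta>4/5$, the two inequalities in (9) give
$$\frac\beta2V_{\rm tok}\preceq V+\Big(\frac{3\beta}2-1\Big)V_0\preceq\frac{3\beta}2V.$$
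Finally, (13) shows that $V_{\rm tok}/V\to2/\beta$ on stars with $g\neq0$ vanishing at the centre. This proves optimality. □

***Proof of Theorem 3.5:*** Along the eigenvector $a$, formula (8) is scalar, so we may take $n=1$ and $H=h$. Here $\psi(t)=(ht^{h-1}-1)/(h-1)$, or $1+\log t$ if $h=1$. Direct integration gives $\int_0^1\phi^2=\int_0^1\psi^2=1/(2h-1)$. Hence
$$V\le\frac2{2h-1}\big(\Sigma+\mathbb E\rho^2\big).$$

By Lemma 3.2(b), $C\preceq\frac\theta2L+\tau_+I$, with $\tau_+\le(\theta+\theta^2d_{\max}/2)/(1-\theta)$. By (C3), $m\mathbb E\|v\|^2\le2u^TLu$ and $m\mathbb E[v^TLv]\le X\le2d_{\max}u^TLu$. Thus (C2) gives
$$m\Sigma\le\|g\|^2+\frac{2+\theta d_{\max}}{1-\theta}\,u^TLu.$$

Since $I-K\preceq L/d_{\min}$, we have $u^TLu=g^TL^+g\le m(S_{\rm tok}+S_0)/(2d_{\min})$. Also, by the Cauchy–Schwarz inequality,

$$m\,\mathbb E\rho^2=\sum_i\Big(\sum_jp_{ij}\gamma_j\Big)^2+\sum_{i,j}p_{ij}(1-p_{ij})\gamma_j^2\le(d_{\max}+1)\sum_jd_j\gamma_j^2\le\kappa\|g\|^2.\tag{C5}$$

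Altogether, $\Sigma+\mathbb E\rho^2\le3\kappa(S_{\rm tok}+S_0)/(1-\theta)$, and (11) follows from (4). □

## Appendix 4. Proofs of the formulas in Section 4

For $H=1$ we have $\phi=1$ and $\psi=1+\log t$, so $V=\Sigma+\mathbb E\rho^2$.

*Complete graph and star.* On both graphs, $w_{ij}=m$ on every edge. Thus (6) is an identity with $\tau=\theta^2m/(4(1-\theta))$, and
$$\frac m{m+\tau}\Big(\frac\theta2+\frac\tau m\Big)=\beta.$$

On the complete graph this gives $C=\beta L$, as found in [6]. Furthermore, $X=\|g\|^2$, $T=-(m-2)\|g\|^2/(m-1)^2$ and $\rho=-g_i/(m-1)$. Now (C2) and (C3) give (12).

On the star with centre 1, it gives $C_{11}=\beta(m-1)$. If $g_1=0$, then $u=g$, $\rho=0$ and $\nu=m\pi^1g_i$. Hence $V=(1+C_{11})S_0$. Also $(I-K)g=g/(m-1)$, so $S_{\rm tok}=(2m-3)S_0$. This proves (13).

*Triangle-free regular graphs.* Put $d=pr$. Then $L=d(I-K)$, $T=0$, and $w_{ij}=2d$ on every edge. Lemma 3.2(b) gives
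$$C=\frac m{m+\tau}\Big(\frac\theta2L+\tau I\Big)-\frac\tau{m+\tau}\mathbf 1\mathbf 1^T.$$
Since $2u^TLu=m(S_{\rm tok}+S_0)/d$, the middle term of (C2) equals $mq(S_{\rm tok}+S_0)$. From (C3), (C5) and independence of the links,

$$\mathbb E\|v\|^2=\frac{S_{\rm tok}}d,\qquad\mathbb E[v^TLv]=S_{\rm tok},$$
$$\mathbb E(\mathbf 1^Tv)^2=\frac{\|g+Kg\|^2}m+qS_{\rm tok},\qquad\mathbb E\rho^2=\frac{\|Kg\|^2}m+qS_0.$$

Substituting in (C2) and using $q+\theta/2+\tau/d=\lambda$ gives (14).

For random data, $\mathbb E_b[gg^T]=\Pi$. Hence $\mathbb E_bS_0\to1$ and $\mathbb E_b\|Kg\|^2/m\to1/r$, while the last term of (14) has mean $O(1/m)$.

As the girth grows, the moments of the empirical spectral measure of $K$ converge to the return probabilities of the walk on the $r$-regular tree. These probabilities sum to $(r-1)/(r-2)$. The spectral gap keeps the nontrivial eigenvalues away from 1, so $\frac1m\operatorname{tr}(I-K)^+$ converges to this sum. Thus $\mathbb E_bS_{\rm tok}\to r/(r-2)$, which proves (15).

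*The enlarged network.* Here $w_{1j}=m$ for all $j\ne1$. With $y=(u_j-u_1)_{j\ne1}$, this gives $X\ge m\|y\|^2$. Moreover, $(g_j)_{j\ne1}=L'y$, where $L'$ is $L$ without its first row and column.

The diagonal entries of $L'$ are at most 4, and its absolute off-diagonal row sums are at most 3. Thus $\|L'\|\le7$. For $\theta=1/2$ we have $\beta=1/3$, and (C4) gives
$$V\ge\frac X{3m}\ge\frac1{147}\sum_{j\ne1}g_j^2.$$
This proves (16). □
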